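# The price of passing to ranks in spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much community structure survives when the entries of a weighted adjacency matrix are replaced by their ranks. We consider $n$ nodes in two equal blocks, with within-block and between-block weight distributions that may depend on $n$ and need not be smooth. Classical theory suggests that ranks should lose essentially nothing. We show that they have two finite resolutions, one statistical and one computational.

There are three main findings. First, for signals of critical size, the ranks permit better-than-chance clustering under the same sharp condition as the raw data quantized to about $n^{3/2}$ equally likely levels. Second, spectral clustering with $e^{D}$ rank score functions performs like spectral clustering of the data quantized to about $n\sqrt D$ levels, and tests of degree $D$ in the ranks cannot improve the resulting threshold. Passing to ranks can therefore turn a problem solved by one eigenvector into one that remains solvable but is hard for these methods. In terms of Hölder smoothness, the statistical and computational transitions occur at exponents $1/3$ and $1/2$. Third, for periodic alternatives with diverging signal strength, we locate the statistical boundary exactly in order and the computational boundary up to logarithms.

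## 1. Introduction and background

Spectral clustering estimates latent groups from the leading eigenvectors of a data matrix. Its sensitivity to heavy tails can be removed by *passing to ranks*, that is, by replacing each entry with its position in the sorted list of all entries. Cape, Yu and Liao (2024) proved consistency and asymptotic normality for this procedure in weighted blockmodels. Liao and Cape (2025) obtained rate-optimal norm bounds and distribution-free tests for the same matrices. These works analyze one use of the ranks. We ask about the transformation itself: *can passing to ranks make clustering harder, statistically or computationally, however the ranks are then used?*

The existing evidence suggests that it cannot. For fixed two-sample alternatives, ranks are asymptotically sufficient in the Bahadur sense (Hájek, 1974). Mao and Wee (2026) recently showed that the ranks of a high-dimensional Gram matrix retain all of the asymptotic information for detecting geometry, and that an efficient statistic extracts it. For weighted blockmodels with regular densities, Xu, Jog and Loh (2020) attain the optimal misclustering exponent after a coarse discretization of the weights.

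For the raw data, the benchmark is well understood. With two symmetric blocks, a suitable entrywise transformation followed by an eigenvector computation reaches the information-theoretic threshold (Lesieur, Krzakala and Zdeborová, 2015; Deshpande, Abbe and Montanari, 2017; Perry, Wein, Bandeira and Moitra, 2018). Computational gaps do appear in multilayer blockmodels whose layers have unknown signs (Lei, Zhang and Zhu, 2024). That is the closest precedent we know for the gap found here. Our model has a single layer and known distributions, and the latent variables responsible for the gap are created by ranking.

### 1.1 Overview and contributions of this paper

Let $\mathrm{snr}(m)$ be the signal-to-noise ratio of the data after quantization to $m$ equally likely levels. For signals of critical size, our results can be summarized as follows.

| Data and method | Threshold |
|---|---|
| Raw data (known) | $\mathrm{snr}(\infty)=1$ |
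| Ranks, any estimator (Theorem 4) | $\mathrm{snr}(n^{3/2})=1$ |
| Ranks, spectral clustering with $e^{D}$ scores (Theorem 5) | $\mathrm{snr}(n\sqrt D)=1$ |

The constant $1$ is exact, and the number of levels is identified up to an arbitrarily slowly diverging factor. No smoothness is assumed. Theorem 6 gives a matching lower bound for all tests of degree $D$, and Theorem 8 treats strong signals. To our knowledge, these are the first results showing that ranking can create a statistical-computational gap.

The two resolutions have a simple heuristic explanation. A normalized rank differs from the corresponding population quantile by roughly $1/n$ times a Brownian bridge. Describing this bridge to accuracy $1/m$ takes about $m^2/n^2$ bits. A polynomial-time search can guess of order $\log n$ bits, while guessing $o(n)$ bits causes no overfitting.

The lower bounds rest on a version of Davie's (2007) inequality for order statistics and on a factorization of the rank likelihood over representations of the symmetric group. All proofs are in Appendix A.

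### 1.2 Notation

Throughout, $n$ is even and tends to infinity, and $N=n(n-1)/2$. Edges $e=\{i,j\}$ are pairs of distinct nodes. For $\tau\in\{\pm1\}^n$, write $\tau_e=\tau_i\tau_j$, and call $\tau$ *balanced* if $\sum_i\tau_i=0$.

We write $a\ll b$ for $a=o(b)$, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. A matrix is *hollow* if its diagonal is zero.

## 2. Spectral clustering with scored ranks

Let $R_e\in\{1,\dots,N\}$ be the rank of $A_e$ among the above-diagonal entries of a symmetric matrix $A$. A *score* is a vector $a\in\mathbb R^N$ with $\sum_ra_r=0$ and $\sum_ra_r^2=N$. It defines the hollow symmetric matrix
$$(M_a)_{ij}=n^{-1/2}a_{R_{ij}}.$$
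When $a_r$ is affine in $r$, this is the pass-to-ranks matrix of Cape, Yu and Liao (2024), centered and rescaled.

A *dictionary* is a nonrandom finite set of scores. A sequence of dictionaries is *bounded* if all coordinates of all its scores are bounded by one constant.

**Algorithm 1** (Spectral clustering with a dictionary of scores).
*Input:* the ranks $R$ and a dictionary $\mathcal A$.

1. For each $a\in\mathcal A$, compute the largest eigenvalue $\lambda_{\max}(M_a)$ and a corresponding unit eigenvector $u_a$.
2. Let $\hat a$ maximize $\lambda_{\max}(M_a)$.

*Output:* the embedding $\hat u=u_{\hat a}$.

## 3. Matrix-valued data with two latent blocks

**Definition 1** (Symmetric two-block model). Let $F_+$ and $F_-$ be absolutely continuous distribution functions, which may depend on $n$. Draw $\sigma$ uniformly from the balanced vectors. Given $\sigma$, draw $A_e\sim F_{\sigma_e}$ independently over edges. We write $\mathbb P$ for this model and $v=\sigma/\sqrt n$. Under the null model $\mathbb P_0$, the two distributions coincide, so $R$ is a uniformly random bijection.

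### 3.1 The contrast and its quantizations

Put $H=(F_++F_-)/2$ and $U_e=H(A_e)$. The $U_e$ have the same ranks as the $A_e$ almost surely. Given $\sigma$, the variable $U_e$ has density
$$1+\sigma_e\,g(u),\qquad 0\le u\le1,$$
for a function $g$ with $\int g=0$. We call $g$ the *contrast*. It is unchanged by strictly increasing transformations of the weights.

We assume throughout that $\|g\|_\infty\le\epsilon\le1/2$. A sequence of models is *critical* if $\epsilon=Bn^{-1/2}$ for a fixed $B$. For instance, two standard Cauchy distributions whose locations differ by $O(n^{-1/2})$ give a critical sequence.

Divide $[0,1]$ into $m$ equal cells, and let $g_m$ be obtained by averaging $g$ over each cell. Define
$$\mathrm{snr}(m)=n\int_0^1g_m^2,\qquad \mathrm{snr}(\infty)=n\int_0^1g^2,\qquad \zeta(m)=\epsilon^2\Big(1+\frac{n^2}{m}\Big).$$
Recording only the cell of each $U_e$ is equivalent to observing the model with contrast $g_m$. The quantity $\zeta(m)$ will bound the contribution of the finer detail $g-g_m$.

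Finally, let $S_1<\dots<S_N$ be the sorted values of the $U_e$, and put $x_r=g(S_r)$. The vector $x$ contains the ideal score for each rank, but it is not a function of the ranks.

### 3.2 An example with oscillating densities

Take $g(u)=2n^{-1/2}\cos(2\pi ku)$ for an integer $k=k_n$. Then $\mathrm{snr}(\infty)=2$, so one eigenvector computed from the raw data is correlated with $\sigma$, whatever the value of $k$. Also $\mathrm{snr}(k)=0$, while $\mathrm{snr}(m)\to2$ for $m\gg k$. Our theorems give three regimes for the ranks.

- If $k\ll n\sqrt{\log n}$, Algorithm 1 succeeds in polynomial time.
- If $n\sqrt{\log n}\ll k\ll n^{3/2}$, it succeeds with $e^{O(D)}$ scores when $k^2/n^2\ll D\ll n$. When $D\ll k^2/n^2$, every bounded dictionary of that size fails, and so does every test of degree $D$.
- If $k\gg n^{3/2}$, no estimator beats chance.

The same holds with a square wave in place of the cosine. That case describes weights with $2k$ ordered discrete values, ranked with ties broken at random.

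## 4. Statistical and computational considerations for clustering

The *overlap* of $\tau\in\{\pm1\}^n$ with $\sigma$ is $\rho(\tau,\sigma)=\langle\tau,\sigma\rangle/n$. An estimator $\hat\sigma$ achieves *weak recovery* if $\liminf\mathbb E\rho(\hat\sigma,\sigma)^2>0$. It is *consistent* if $|\rho(\hat\sigma,\sigma)|\to1$ in probability. Weak recovery is *impossible* if $\mathbb E\rho(\hat\sigma,\sigma)^2\to0$ for every estimator.

A unit vector $\hat u$ with $|\langle\hat u,v\rangle|\ge\eta$ with high probability, for a fixed $\eta>0$, gives weak recovery. Indeed, draw independent signs whose means are the numbers $\eta\sqrt n\,\hat u_i/2$ clipped to $[-1,1]$. Clipping changes the mean overlap by at most $\eta^2/4$, so the absolute overlap is at least $\eta^2/4-o_{\mathbb P}(1)$.

A function of $R$ has *degree at most $D$* if it is a linear combination of arbitrary functions of at most $D$ of the ranks $R_e$. This is the coordinate degree of Hopkins (2018) and Kunisky (2024). Linear rank statistics have degree one, and $\operatorname{trace}(M_{a^{(1)}}\cdots M_{a^{(D)}})$ has degree at most $D$ for any scores. Define
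$$\mathrm{Adv}_D=\sup_{f\text{ nonconstant, of degree}\le D}\frac{|\mathbb Ef-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}.$$
If $\mathrm{Adv}_D$ is bounded, no such statistic separates the two models by a diverging number of null standard deviations.

All procedures below may use knowledge of $g$. The losses we find are thus due to ranking alone.

## 5. Main results

### 5.1 Bounding scored order statistics and scored rank matrices

The first lemma says that a rapidly oscillating function of the order statistics is nearly orthogonal to any fixed vector, however irregular that vector is.

**Lemma 2** (Davie's inequality for order statistics). *Let $S_1<\dots<S_N$ be uniform order statistics. Let $f$ be bounded and measurable with $\int_0^1f=0$, and put $F(u)=\int_0^uf$. For all $a\in[-1,1]^N$ and $p\ge1$,*
$$\Big\|\sum_ra_rf(S_r)\Big\|_p\le C\sqrt{pN}\,\big(\|f\|_\infty+N\|F\|_\infty\big),$$
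*where $C$ is an absolute constant.*

Davie (2007) proved the Brownian analogue. Our proof adapts the time-reversal argument given for it by Shaposhnikov (2016).

The second lemma describes $M_a$ with a failure probability small enough for a union bound over $e^{o(n)}$ scores. Put
$$\theta_a=\frac{\sqrt n}{N}\langle a,x\rangle,\qquad \psi(\theta)=\begin{cases}2,&\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}$$

**Lemma 3** (Spectral transition for scored ranks). *Fix $B,\eta>0$ and let $\epsilon\le Bn^{-1/2}$. There is $c>0$ such that, for all large $n$ and each score with $\max_r|a_r|\le B$, with probability at least $1-e^{-cn}$,*
$$|\lambda_{\max}(M_a)-\psi(\theta_a)|\le\eta,\qquad |\langle u_a,v\rangle^2-\psi'(\theta_a)|\le\eta.$$

### 5.2 The statistical threshold

**Theorem 4** (Statistical resolution of ranks). *Consider a critical sequence of models and integers $m=m_n$.*

*(a) If $m\ll n^{3/2}$ and $\liminf\mathrm{snr}(m)>1$, then weak recovery from $R$ is possible.*

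*(b) If $m\gg n^{3/2}$ and $\limsup\mathrm{snr}(m)\le1$, then weak recovery from $R$ is impossible.*

*Part (b) also holds without criticality if $m\gg n^{3/2}$ is replaced by $\sqrt n\,\zeta(m)\to0$.*

### 5.3 The computational threshold

**Theorem 5** (Resolution of spectral clustering). *Consider a critical sequence of models and integers $1\ll D\ll n$.*

*(a) Suppose $m\ll n\sqrt D$ and $\liminf\mathrm{snr}(m)>1$. There is an explicit bounded dictionary of at most $2^{7D}$ scores, constructed from $g_m$, for which Algorithm 1 satisfies*
$$\langle\hat u,v\rangle^2\ge1-\frac1{\mathrm{snr}(m)}-o_{\mathbb P}(1).$$

*(b) Suppose $m\gg n\sqrt D$. Every bounded dictionary $\mathcal A$ of size $e^{O(D)}$ satisfies*
$$\max_{a\in\mathcal A}\,\langle u_a,v\rangle^2\le1-\frac1{\max\{1,\mathrm{snr}(m)\}}+o_{\mathbb P}(1).$$

Part (b) applies even if an oracle selects the score from $\mathcal A$. The next result extends the obstruction beyond eigenvectors.

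**Theorem 6** (Low-degree lower bound). *There is an absolute constant $C$ such that, for all large $n$, all contrasts, all $m\ge1$ and all $1\le D\le n$,*
$$\mathrm{Adv}_D^2\le C\sum_{d=1}^D\sqrt d\,\Big[\mathrm{snr}(m)+C\Big(\frac dn+\sqrt d\,\zeta(m)\Big)\Big]^d.$$
*In particular, consider a critical sequence with $D\ll n$ and $m\gg n\sqrt D$. Then $\mathrm{Adv}_D=O(1)$ if $\limsup\mathrm{snr}(m)<1$, and $\mathrm{Adv}_D\to0$ if $\mathrm{snr}(m)\to0$.*

These theorems identify how much smoothness makes ranking harmless.

**Corollary 7** (Critical smoothness). *Fix $0<s\le1$. Consider critical sequences with $|g(u)-g(u')|\le|u-u'|^s$ and $\liminf\mathrm{snr}(\infty)>1$.*

*(a) If $s>1/3$, weak recovery from $R$ is possible for every such sequence. If $s<1/3$, it is impossible for some.*

*(b) If $s\ge1/2$, weak recovery from $R$ is possible in polynomial time for every such sequence. If $1/3<s<1/2$, there is such a sequence for which, whenever $1\ll D\ll n^{1/s-2}$, we have $\mathrm{Adv}_D\to0$ and every bounded dictionary of size $e^{O(D)}$ gives vanishing overlap.*

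### 5.4 Strong signals

The lower bounds remain sharp far from criticality. Fix a measurable function $h$ of period one with
$$|h|\le1,\qquad\int_0^1h=0,\qquad\int_0^1h(u)e^{-2\pi iu}\,du\ne0.$$

**Theorem 8** (Phase diagram for periodic contrasts). *Let $g(u)=\epsilon h(ku)$, where $k$ is an integer with $n\le k\ll n^2$. Suppose $\Lambda=n\epsilon^2\to\infty$.*

*(a) If $\Lambda\gg k/n^{3/2}$, there is a consistent estimator based on $R$. If $\Lambda\ll k/n^{3/2}$, weak recovery from $R$ is impossible.*

*(b) If $\Lambda\gg(k/n)\log^2n$, there is a consistent polynomial-time estimator based on $R$. If $\Lambda\ll k/(n\sqrt D)$ and $D\ll n$, then $\mathrm{Adv}_D\to0$.*

Throughout this range, the raw data are clustered consistently by the leading eigenvector of $(h(kU_{ij}))$. For $k\gg n^{3/2}$ and polylogarithmic $D$, the two boundaries for ranks differ by a factor of $\sqrt n$, up to logarithms.

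**Remark 9** (From clustering to testing). Theorem 6 concerns testing. When $\Lambda\gg k/n^{3/2}$, the proof of Theorem 8(a) converts any balanced estimator whose overlap is bounded away from zero with high probability into a test with vanishing errors. The conversion takes polynomial time. In the intermediate regime, clustering is therefore at least as hard as testing.

## 6. Discussion

### 6.1 The meaning of hardness

Theorems 5(b) and 6 are unconditional statements about two classes of procedures. They do not rule out every polynomial-time algorithm. Low-degree bounds are widely used as evidence of hardness, although general forms of that heuristic have counterexamples (Buhai, Hsieh, Jain and Kothari, 2025).

### 6.2 Knowledge of the contrast

Our lower bounds hold even when $F_+$ and $F_-$ are known. Our algorithms use $g_m$ or the frequency $k$, but never $H$. They therefore apply when the weights have undergone an unknown increasing distortion, which is the setting in which ranks are the natural data. Adaptation to an unknown contrast is a separate question that we do not address.

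### 6.3 Cases not covered

Theorem 4 does not decide models in which $\mathrm{snr}(m)$ crosses one at $m$ of exact order $n^{3/2}$. Nor does it identify the best possible overlap above the threshold. Our proofs use two equal blocks and a bounded likelihood ratio.

## 7. Conclusion

At the clustering threshold, the ranks of an $n\times n$ matrix are worth about $n^{3/2}$ quantization levels. Polynomially many spectral embeddings extract only about $n\sqrt{\log n}$ of them, and tests of logarithmic degree do no better. Ranking thus preserves the threshold for smooth contrasts, provided suitable scores are used. For rougher contrasts, efficient spectral methods fail well before the information disappears. Extending this picture to several blocks and to the critical window $m\asymp n^{3/2}$ is left for future work.

## Appendix A

### A.1 Standard tools

We use the following results, together with the inequalities of Hoeffding and Bernstein and the Davis–Kahan theorem.

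**(T1)** (Knowles and Yin, 2013.) Let $W$ be hollow and symmetric, with independent, centered, uniformly bounded entries of variance one above the diagonal. For nonrandom unit vectors $v$ and fixed $\theta$, we have $\lambda_{\max}(n^{-1/2}W+\theta vv^{\mathsf T})\to\psi(\theta)$ in probability.

**(T2)** (Talagrand, 1996.) A convex $1$-Lipschitz function of independent variables in $[-B,B]$ differs from its median by more than $t$ with probability at most $4e^{-ct^2/B^2}$.

**(T3)** (Serfling, 1974.) If $\sigma$ is uniformly balanced and $\tau\in\{\pm1\}^n$ is fixed, then $\mathbb P(|\langle\sigma,\tau\rangle|\ge t)\le2e^{-t^2/(2n+4)}$.

**(T4)** (Cover and Thomas, 2006, Chapter 11.) An i.i.d. sample of size $M$ from a law $Q$ on $j$ points has any given attainable empirical distribution $P$ with probability at least $(M+1)^{-j}e^{-M\,\mathrm{KL}(P\|Q)}$.

**(T5)** (Rudelson and Vershynin, 2013.) Let $\xi$ have independent centered coordinates bounded by $2$, and let $G$ be hollow. With probability at least $1-2e^{-t}$, we have $|\xi^{\mathsf T}G\xi|\le C(\sqrt t\,\|G\|_{\mathrm F}+t\|G\|)$.

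**(T6)** (Tropp, 2016.) Independent centered symmetric matrices $Y_t$ of order at most $n$ satisfy
$$\mathbb E\Big\|\sum_tY_t\Big\|\le C\sqrt{\log n}\,\Big\|\sum_t\mathbb EY_t^2\Big\|^{1/2}+C\log n\,\big(\mathbb E\max_t\|Y_t\|^2\big)^{1/2}.$$

### A.2 Rank statistics and their properties

Every balanced $\tau$ satisfies $\sum_e\tau_e=-n/2$. Let
$$X=\Big\{y\in\{\pm1\}^N:\sum_ry_r=-n/2\Big\}.$$
Its elements have $N_\pm=(N\mp n/2)/2$ coordinates equal to $\pm1$. Define $y^\tau\in X$ by $y^\tau_{R_e}=\tau_e$. This vector lists the edge signs of $\tau$ in rank order.

Under the *reference law* $\mathbb P^\circ$, let $S$ consist of uniform order statistics. Given $S$, let $y_1,\dots,y_N$ be independent signs with means $x_r=g(S_r)$. The density of $y$ relative to the uniform law on $\{\pm1\}^N$ is
$$\ell(y)=\mathbb E^\circ\prod_r(1+y_rx_r).$$

**Lemma 10** (Comparison with the reference law).

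*(i) Given $\sigma$, the pair $(S,y^\sigma)$ has law $\mathbb P^\circ(\,\cdot\mid y\in X)$. Given $(\sigma,S,y^\sigma)$, the ranks are uniform among the compatible bijections. The likelihood ratio of $R$ given $\sigma$, relative to $\mathbb P_0$, is $L_\sigma(R)=\ell(y^\sigma)$.*

*(ii) The law of $S$ under $\mathbb P$ is at most $C$ times its law under $\mathbb P^\circ$.*

*(iii) Fix balanced $\sigma,\tau$ with overlap $\rho$, and put*
$$q=\frac1N\sum_e\sigma_e\tau_e=\frac{n\rho^2-1}{n-1}.$$
*Given $\sigma$, the law of $(S,y^\sigma,y^\tau)$ is at most $n^C$ times that of $(S,y,y')$. Here $(S,y)\sim\mathbb P^\circ$, and the products $y_ry'_r$ are i.i.d. signs of mean $q$, independent of $(S,y)$.*

The formula for $L_\sigma$ is a case of Hoeffding's (1951) formula.

*Proof.* The reference law arises by drawing $N$ independent pairs, each consisting of a fair sign and a point with density $1\pm g$, and sorting them by the point. Conditioning on the number of positive signs gives the two-sample model. Exchangeability within each sample gives the uniformity statement. Since $\mathbb P^\circ(y\in X)=2^{-N}|X|$, the restriction of $\ell$ is the density of $y^\sigma$ relative to the uniform law on $X$. This proves (i).

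Since $n/2\le\sqrt N$, Stirling's formula gives $\mathbb P^\circ(y\in X)\ge c/n$. We also have
$$1\{y\in X\}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{it(\sum_ry_r+n/2)}\,dt.\tag{1}$$
The conditional characteristic function of $y_r$ is $\gamma_r=\cos t+ix_r\sin t$, and
$$|\gamma_r|^2\le1-\tfrac34\sin^2t.\tag{2}$$
Thus $\mathbb P^\circ(y\in X\mid S)\le C/n$, and (ii) follows from Bayes' rule.

For (iii), the true law is the stated law conditioned on the four counts of $(y_r,y'_r)$. Before sorting, these pairs are i.i.d. with cell probabilities $(1\pm q)/4$. The required frequencies differ from these only in the two cells with $y_r=y'_r$, by $\pm1/(2n-2)$. The Kullback–Leibler divergence is at most the chi-square divergence, which equals $2(n-1)^{-2}/(1+q)\le C/N$. Now apply (T4). ∎

We also use the following property of $\Delta_r=S_r-r/(N+1)$, with $\Delta_0=0$. It follows from the variance of the beta distribution:
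$$\mathbb E^\circ(\Delta_r-\Delta_{r'})^2\le|r-r'|/N^2.\tag{3}$$

### A.3 Proofs: scored order statistics

*Proof of Lemma 2.* For $p>N$, the trivial bound $N\|f\|_\infty$ suffices, so let $p\le N$. By the reflection $u\mapsto1-u$, it is enough to bound the sum over $r\le M=\lceil N/2\rceil$.

Let $0=\Gamma_0<\Gamma_1<\cdots$ be the points of a unit-rate Poisson process. The density of $(S_1,\dots,S_M)$ relative to $(\Gamma_1,\dots,\Gamma_M)/N$, at a point whose last coordinate is $s<1$, equals
$$\frac{\mathbb P\{\mathrm{Poisson}(N(1-s))=N-M\}}{\mathbb P\{\mathrm{Poisson}(N)=N\}}\le C.$$
We may therefore replace $S_r$ by $\Gamma_r/N$. Put $\phi(t)=f(t/N)$ and $\Phi(t)=NF(t/N)$, both extended by zero to $t>N$. Then $\Phi'=\phi$ almost everywhere. By homogeneity, assume $|\phi|,|\Phi|\le1$. We must show that $\|\sum_{r\le M}a_r\phi(\Gamma_r)\|_p\le C\sqrt{pN}$.

We use Bernstein's inequality in the following form. A sum of at most $N$ martingale differences, whose conditional $j$th absolute moments are at most $C^jj!$, has $L^p$ norm at most $C'\sqrt{pN}$ for $p\le N$.

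*Forward step.* Put $\xi_r=\Gamma_r-\Gamma_{r-1}-1$. Integration by parts gives
$$\int_0^\infty\phi(s+t)\,te^{-t}\,dt=\int_0^\infty\Phi(s+t)(t-1)e^{-t}\,dt.$$
Hence $\phi(\Gamma_{r+1})-\Phi(\Gamma_r)\xi_r$ has mean zero given $\Gamma_1,\dots,\Gamma_{r-1}$. It is bounded by $1+|\xi_r|$. Separating even and odd $r$ gives two martingales to which Bernstein's inequality applies. The term $a_1\phi(\Gamma_1)$ is bounded by one. It remains to control $\sum_{r<M}a_{r+1}\Phi(\Gamma_r)\xi_r$.

*Backward step.* Let $\mathcal G_r$ be generated by $\Gamma_r,\Gamma_{r+1},\dots$. Given $\mathcal G_r$, the variable $\xi_r+1$ is $\Gamma_r$ times a $\mathrm{Beta}(1,r-1)$ variable, interpreted as $1$ when $r=1$. Therefore
$$\mathbb E[\xi_r\mid\mathcal G_r]=\bar\xi_r:=\Gamma_r/r-1,\qquad \mathbb E[(\xi_r+1)^j\mid\mathcal G_r]\le j!\,(\Gamma_r/r)^j.$$
With $I_r=1\{\Gamma_r\le2r\}$, write
$$\xi_r=I_r(\xi_r-\bar\xi_r)+I_r\bar\xi_r+(1-I_r)\xi_r.$$

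The first terms, multiplied by the $\mathcal G_r$-measurable factors $a_{r+1}\Phi(\Gamma_r)$, are reverse martingale differences. Bernstein's inequality applies to them.

The second terms satisfy $|I_r\bar\xi_r|\le\min\{1,|\bar\xi_r|\}$. Their $L^p$ norms are thus at most $C\sqrt{p/r}$, and these sum to at most $C\sqrt{pN}$.

For the third terms, let $\kappa$ be the last $r$ with $\Gamma_r>2r$, or zero if there is none. Then $\sum_r(1-I_r)|\xi_r|\le\Gamma_\kappa+\kappa\le\frac32\Gamma_\kappa$. Moreover,
$$\mathbb Ee^{\Gamma_\kappa/10}\le1+\sum_{r\ge1}\mathbb Ee^{\Gamma_r/2-4r/5}=1+\sum_{r\ge1}(2e^{-4/5})^r<\infty.$$
Their total therefore has $L^p$ norm at most $Cp\le C\sqrt{pN}$. ∎

Write $x=\bar x+\tilde x$, where $\bar x_r=g_m(S_r)$. The function $g-g_m$ is bounded by $2\epsilon$, and its primitive is bounded by $2\epsilon/m$. Lemma 2 gives, under $\mathbb P^\circ$ and for any fixed $a\in\mathbb R^N$,
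$$\|\langle a,\tilde x\rangle\|_p\le C\sqrt p\;n\epsilon\,(1+n^2/m)\max_r|a_r|.\tag{4}$$

**Lemma 11** (Overlap of two ideal scores). *Let $x,x'$ be independent copies under $\mathbb P^\circ$. Then*
$$|\langle x,x'\rangle|\le\frac Nn\,\mathrm{snr}(m)+Z,$$
*where $Z\ge0$ and $\|Z\|_p\le C\sqrt p\,n\,\zeta(m)$ for all $p\ge1$.*

*Proof.* We have $\langle x,x'\rangle=\langle\bar x,\bar x'\rangle+\langle\tilde x,x'\rangle+\langle\bar x,\tilde x'\rangle$. Bound each of the last two terms by (4), conditioning on the other copy. The first is at most $(\|\bar x\|^2+\|\bar x'\|^2)/2$ in absolute value. After undoing the sorting, $\|\bar x\|^2$ is a sum of $N$ i.i.d. variables in $[0,\epsilon^2]$, with total mean $(N/n)\,\mathrm{snr}(m)$. Its centered $L^p$ norm is at most $C\epsilon^2\sqrt{pN}$. ∎

### A.4 Proofs: spectral clustering

*Proof of Lemma 3.* Fix a small $\eta'>0$ and put $\theta=\sqrt n\langle a,y^\sigma\rangle/N$. Note that $|\theta_a|\le B$. Apply Hoeffding's inequality under $\mathbb P^\circ$ given $S$, and then Lemma 10(iii). Outside an event of probability $e^{-cn}$,
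$$|\theta-\theta_a|\le\eta',\qquad\Big|\frac1N\sum_ra_r^2y^\sigma_r\Big|\le Cn^{-1/2}.$$
Condition on $(\sigma,S,y^\sigma)$ satisfying these bounds.

Round the $a_r$ to multiples of $n^{-3/4}$. This changes $M_a$ by at most $n^{-1/4}$ in norm and leaves $O(n^{3/4})$ distinct values. Let $\mu_\pm$ be the empirical law of the rounded scores over $\{r:y_r^\sigma=\pm1\}$. These laws have means $(\pm\theta+o(1))/\sqrt n$ and variances $1+o(1)$, uniformly.

Let $M'$ be hollow and symmetric, with the $\sqrt nM'_e$ drawn independently from $\mu_{\sigma_e}$. By Lemma 10(i), the rounded matrix has the law of $M'$ conditioned on its two empirical laws being exactly $\mu_\pm$. By (T4), this event has probability at least $\exp(-Cn^{3/4}\log n)$.

Standardizing the entries gives $M'=n^{-1/2}W+\theta vv^{\mathsf T}+E$, with $W$ as in (T1) and $\|E\|=o_{\mathbb P}(1)$. Here we use that a symmetric matrix of independent, centered, bounded entries has norm $O_{\mathbb P}(\sqrt n)$. For fixed $t$, the median of $\lambda_{\max}(M'+tvv^{\mathsf T})$ is thus $\psi(\theta+t)+o(1)$. The error is uniform, as one sees by passing to subsequences along which $\theta$ converges.

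This eigenvalue is a convex, $\sqrt{2/n}$-Lipschitz function of the variables $\sqrt nM'_e$. By (T2), deviations of size $\eta'$ have probability at most $4e^{-cn}$. Such a bound survives the conditioning. Since $\psi$ is $1$-Lipschitz, for fixed $\delta>0$ we obtain, with probability at least $1-e^{-cn}$,
$$|\lambda_{\max}(M_a+tvv^{\mathsf T})-\psi(\theta_a+t)|\le3\eta',\qquad t\in\{0,\pm\delta\}.$$

Finally, $\lambda_{\max}(M_a+tvv^{\mathsf T})\ge\lambda_{\max}(M_a)+t\langle u_a,v\rangle^2$. Taking $t=\pm\delta$ and using that $\psi'$ is $2$-Lipschitz gives
$$|\langle u_a,v\rangle^2-\psi'(\theta_a)|\le2\delta+6\eta'/\delta.$$
Choose $\delta$ and then $\eta'$ small. ∎

*Proof of Theorem 5.* By a union bound, the conclusions of Lemma 3 hold with error $o_{\mathbb P}(1)$ simultaneously over any bounded dictionary of size $e^{o(n)}$. It remains to study $\max_a\theta_a$. This depends only on $S$, so by Lemma 10(ii) we may work under $\mathbb P^\circ$.

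*(a)* Put $b=\lceil N/D\rceil$ and $\delta=\sqrt b/N$. Then $\delta$ has order $1/(n\sqrt D)$, and $m\delta\to0$. Consider the integer paths $j_0=0,j_1,\dots,j_{\lfloor N/b\rfloor}$ with $\sum_l|j_l-j_{l-1}|\le5D$. There are at most $2^D\binom{6D}{D}\le2^{7D}$ of them.

For each path, form the vector with coordinates $\sqrt n\,g_m(s_r)$, where
$$s_r=\frac r{N+1}+\delta j_{\lfloor r/b\rfloor}$$
and $g_m=0$ outside $[0,1]$. Discard the vector if its empirical variance is below one. Otherwise, center and standardize it. The resulting scores are bounded by $2B$, and they form the dictionary.

Now let $j_l$ be the integer nearest to $\Delta_{lb}/\delta$. We check that this path is admissible with high probability. Writing $S_r=\Gamma_r/\Gamma_{N+1}$ gives
$$\sum_l|\Delta_{lb}-\Delta_{(l-1)b}|\le\frac{\sum_l|\Gamma_{lb}-\Gamma_{(l-1)b}-b|}{\Gamma_{N+1}}+\Big|\frac{N+1}{\Gamma_{N+1}}-1\Big|.$$
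The numerator has mean at most $D\sqrt b$ and variance at most $Db$. The last term is $O_{\mathbb P}(1/n)=o_{\mathbb P}(D\delta)$. With high probability the total is at most $4D\delta$, and rounding adds at most $D$ to the variation of $j$.

For this path, (3) gives $\mathbb E^\circ|s_r-S_r|\le2\delta$. Put $t=\sqrt{\delta/m}$. The expected fraction of indices with $|s_r-S_r|\ge t$ is at most $2\delta/t\to0$. The expected fraction with $S_r$ within $t$ of a cell endpoint is at most $2mt\to0$. Hence $g_m(s_r)=g_m(S_r)$ for all but $o_{\mathbb P}(N)$ indices.

Since $\int g_m=0$ and $\int g_mg=\int g_m^2$, the law of large numbers now shows that $\sqrt n\,g_m(s_r)$ has empirical mean $o_{\mathbb P}(1)$. Its empirical variance, and its empirical covariance with $\sqrt n\,x_r$, both equal $\mathrm{snr}(m)+o_{\mathbb P}(1)$. With high probability the dictionary therefore contains a score with $\theta_a=\sqrt{\mathrm{snr}(m)}+o_{\mathbb P}(1)$.

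The selected score thus satisfies $\psi(\theta_{\hat a})\ge\psi(\sqrt{\mathrm{snr}(m)})-o_{\mathbb P}(1)$. For large $n$, $\mathrm{snr}(m)$ lies in a compact subset of $(1,\infty)$, so $\theta_{\hat a}\ge\sqrt{\mathrm{snr}(m)}-o_{\mathbb P}(1)$. Since $\psi'(\theta)=1-\theta^{-2}$ for $\theta>1$, part (a) follows.

*(b)* Simultaneously for all scores, Cauchy–Schwarz gives
$$\frac{\sqrt n}N\langle a,\bar x\rangle\le\Big(\frac nN\|\bar x\|^2\Big)^{1/2}=\sqrt{\mathrm{snr}(m)}+o_{\mathbb P}(1).$$
By (4) with $p=D$,
$$\mathbb E^\circ\max_{a\in\mathcal A}\frac{\sqrt n}N|\langle a,\tilde x\rangle|\le C|\mathcal A|^{1/D}\sqrt D\,\Big(\frac1n+\frac nm\Big)\to0.$$
Thus $\max_a\theta_a\le\sqrt{\mathrm{snr}(m)}+o_{\mathbb P}(1)$. The function $\psi'$ is nondecreasing and Lipschitz, which proves (b). ∎

### A.5 Proofs: the statistical threshold

*Proof of Theorem 4.* For (a), apply Theorem 5(a) with $1+m^2/n^2\ll D\ll n$, and round as in Section 4.

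We prove (b) under the general condition $\sqrt n\,\zeta(m)\to0$. For critical sequences this is equivalent to $m\gg n^{3/2}$. The passage from second moments to non-recovery is in the spirit of Banks, Moore, Neeman and Netrapalli (2016).

Fix balanced $\sigma,\tau$, with $\rho$ and $q$ as in Lemma 10(iii). Applying that lemma to the null model and to the nonnegative function $\ell(y)\ell(y')$ gives
$$\mathbb E_0[L_\sigma L_\tau]\le n^C\,\mathbb E^\circ\prod_r(1+qx_rx_r')\le n^C\,\mathbb E^\circ e^{|q|\,|\langle x,x'\rangle|}.$$
The moment bounds in Lemma 11 imply $\mathbb E^\circ e^Z\le2\exp(Cn^2\zeta(m)^2)=e^{o(n)}$. Also $|q|\le\min\{1,\rho^2+1/(n-1)\}$, $N/n\le n/2$ and $\mathrm{snr}(m)\le1+o(1)$. Uniformly in $\sigma,\tau$, it follows that
$$\mathbb E_0[L_\sigma L_\tau]\le\exp\{n\rho^2/2+o(n)\}.\tag{5}$$

A uniformly balanced vector is an i.i.d. sign vector conditioned on an event of probability at least $1/(n+1)$. By Chernoff's bound, two independent draws from the prior have overlap $t$ with probability at most
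$$(n+1)\exp\{-n(t^2/2+t^4/12)\}.\tag{6}$$

Let $L$ be the prior average of $L_\sigma$, and let $\rho_*$ be the overlap of two independent draws from the posterior given $R$. Since $\mathbb P(L<1/n)\le1/n$, for each fixed $\eta>0$,
$$\mathbb P(|\rho_*|>\eta)\le\frac1n+n\,\mathbb E_{\sigma,\tau}\big[1\{|\rho|>\eta\}\,\mathbb E_0[L_\sigma L_\tau]\big],$$
where $\sigma,\tau$ are independent draws from the prior. By (5) and (6), the right side is at most $1/n+e^{-n\eta^4/12+o(n)}$. Hence $\mathbb E\rho_*^2\to0$.

Finally, put $\Sigma=\mathbb E[\sigma\sigma^{\mathsf T}\mid R]$. Every estimator satisfies
$$\mathbb E[\rho(\hat\sigma,\sigma)^2\mid R]\le\frac{\|\Sigma\|_{\mathrm F}}n=\mathbb E[\rho_*^2\mid R]^{1/2}.$$
Taking expectations completes the proof. ∎

### A.6 Proofs: the low-degree bound

We use classical harmonic analysis on $X$; see Filmus (2016) and Filmus and Mossel (2019). Give $X$ the uniform probability measure. Let $\mathcal H_d$ be the span of the polynomials $\prod_{j=1}^d(y_{r_j}-y_{r_j'})$ with $2d$ distinct indices. Then $L^2(X)=\bigoplus_{d=0}^{N_+}\mathcal H_d$ orthogonally, and the summands with $d\le D$ span the polynomials of degree at most $D$. The $\mathcal H_d$ are inequivalent, absolutely irreducible representations of the symmetric group, of dimensions $\binom Nd-\binom N{d-1}$. Write $f^{(d)}$ for the projection of $f$ onto $\mathcal H_d$.

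*Proof of Theorem 6.*

*Step 1: factorization.* Identify the edges with $\{1,\dots,N\}$. Then $R$ is a permutation acting on $X$, and $(\sigma_e)_e$ is a random element of $X$, with density $\nu$, say. By Lemma 10(i),
$$L(R)=\langle\nu,\ell\circ R\rangle=\sum_dL_d(R),\qquad L_d(R)=\langle\nu^{(d)},\ell^{(d)}\circ R\rangle.$$
Here $L_0=1$. By Schur orthogonality, the $L_d$ are orthogonal under $\mathbb P_0$, and
$$\mathbb E_0L_d^2=\frac{\|\nu^{(d)}\|_2^2\,\|\ell^{(d)}\|_2^2}{\dim\mathcal H_d}.\tag{7}$$

Functions of degree at most $D$ are spanned by indicators $1\{R_{e_1}=r_1,\dots,R_{e_D}=r_D\}$. For fixed $\tau$, the $\mathbb P_0$-conditional expectation of such an indicator given $y^\tau$ is a constant times $\prod_j1\{y^\tau_{r_j}=\tau_{e_j}\}$. This is a polynomial of degree at most $D$ in $y^\tau$. The indicator is therefore orthogonal to $\ell^{(d)}(y^\tau)$, and hence to $L_d$, when $d>D$. Consequently,
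$$\mathrm{Adv}_D^2\le\sum_{d=1}^D\mathbb E_0L_d^2.\tag{8}$$

*Step 2: reduction to moments.* Fix $1\le d\le n$. Write $f\in\mathcal H_d$ as $\sum_{|T|=d}f_Ty_T$, where $y_T=\prod_{r\in T}y_r$, by expanding the spanning polynomials. Both $\|f\|_2^2$ and $\sum_Tf_T^2$ are invariant quadratic forms. By Schur's lemma their ratio is constant. Evaluating it on one spanning polynomial gives
$$\prod_{j=0}^{d-1}\frac{4(N_+-j)(N_--j)}{(N-2j)(N-2j-1)}=\prod_{j=0}^{d-1}\frac{(N-2j)^2-n^2/4}{(N-2j)^2-(N-2j)}.$$
This is at least one for $n\ge10$. By duality, any probability density $w$ on $X$ satisfies
$$\|w^{(d)}\|_2^2\le W_d(w):=\sum_{|T|=d}(\mathbb E_{y\sim w}\,y_T)^2.\tag{9}$$

*Step 3: the graph factor.* For independent uniformly balanced $\sigma,\tau$,
$$d!\,W_d(\nu)\le2^{-d}\sum_{i_1,\dots,i_{2d}}(\mathbb E\sigma_{i_1}\cdots\sigma_{i_{2d}})^2=2^{-d}\,\mathbb E\langle\sigma,\tau\rangle^{2d}.$$
Integrating (T3) bounds the last moment by $2\,d!\,(2n+4)^d$. Thus
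$$W_d(\nu)\le2(n+2)^d.\tag{10}$$

*Step 4: the two-sample factor.* Let $\gamma_r$ be as in (2), and put $\beta_r=x_r\cos t+i\sin t$. Define
$$\varphi_t(T)=\mathbb E^\circ\big[y_Te^{it\sum_ry_r}\big]=\mathbb E^\circ\prod_{r\in T}\beta_r\prod_{r\notin T}\gamma_r,$$
and let $\|\varphi_t\|$ be its Euclidean norm over sets of size $d$. By (1), Minkowski's inequality and $\mathbb P^\circ(y\in X)\ge c/n$,
$$W_d(\ell)^{1/2}\le Cn\int_{-\pi/2}^{\pi/2}\|\varphi_t\|\,dt.\tag{11}$$
With primes denoting an independent copy, $\|\varphi_t\|^2$ is the expected coefficient of $z^d$ in
$$P(z)=\prod_r\big(\gamma_r\overline{\gamma'_r}+z\beta_r\overline{\beta'_r}\big).$$

Put $s=|\sin t|$. We have $|\beta_r|^2\le\epsilon^2+s^2$ and $\beta_r\overline{\gamma_r}=x_r+i(1-x_r^2)\sin t\cos t$. Hence
$$\Big|\sum_r\beta_r\overline{\gamma_r}\,\overline{\beta'_r}\gamma'_r\Big|\le Y+Ns^2,$$
where
$$Y=|\langle x,x'\rangle|+s\Big(\Big|\sum_rx_r\Big|+\Big|\sum_rx_r'\Big|+2N\epsilon^3\Big).$$
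Apply $|w|\le e^{(|w|^2-1)/2}$ to each factor of $P$, and use (2). On the circle $|z|=\kappa$, this gives
$$|P(z)|\le\exp\Big\{-\tfrac38Ns^2+\kappa(Y+Ns^2)+N\kappa^2(\epsilon^4+s^2)\Big\}.$$

Choose $\kappa=d/V$, where $V=Y+8d+\epsilon^2\sqrt{Nd}$. Then $\kappa\le1/8$ and $N\kappa\epsilon^4\le\epsilon^2\sqrt{Nd}$, so the exponent is at most $d-Ns^2/5$. Cauchy's coefficient bound yields
$$\|\varphi_t\|^2\le e^{-Ns^2/5}(e/d)^d\,\mathbb E^\circ V^d.$$

Put $u=s\sqrt{N/d}$ and $\eta=C(d/n+\sqrt d\,\zeta(m))$. The sum $\sum_rx_r$ is a centered i.i.d. sum, so its $L^d$ norm is at most $C\epsilon\sqrt{dN}$. Together with Lemma 11, this gives
$$\|V\|_d\le\frac Nn\big[\mathrm{snr}(m)+\eta(1+u)\big]\le\frac Nn\big[\mathrm{snr}(m)+3\eta\big]e^{u^2/10},$$
because $1+u\le3(1+u^2/10)$. Since $du^2=Ns^2$, a factor $e^{-Ns^2/10}$ remains in the bound for $\|\varphi_t\|^2$. The integral of its square root is $O(1/n)$, so (11) becomes
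$$W_d(\ell)\le C\Big(\frac{eN}{nd}\Big)^d\big[\mathrm{snr}(m)+3\eta\big]^d.\tag{12}$$

*Step 5: conclusion.* For $d\le n$ and large $n$, we have $\dim\mathcal H_d\ge\frac12\binom Nd\ge cN^d/d!$. Also $d!\le e\sqrt d\,(d/e)^d$ and $(1+2/n)^d\le e^2$. Combining (7), (9), (10) and (12) gives
$$\mathbb E_0L_d^2\le C\sqrt d\,\big[\mathrm{snr}(m)+3\eta\big]^d.$$
Summing in (8) proves the main bound. For critical sequences, $\sqrt D\,\zeta(m)=B^2\sqrt D\,(1/n+n/m)$, which gives the last two assertions. ∎

*Proof of Corollary 7.* The Hölder condition gives
$$0\le\mathrm{snr}(\infty)-\mathrm{snr}(m)=n\int(g-g_m)^2\le nm^{-2s}.$$
For $s>1/3$, use Theorem 4(a) with $n^{1/(2s)}\ll m\ll n^{3/2}$. For $s\ge1/2$, use Theorem 5(a) with $m=\lceil n\log^{1/4}n\rceil$ and $D=\lceil\log n\rceil$.

For the negative statements, take $g(u)=\epsilon\cos(2\pi ku)$ with $\epsilon=2n^{-1/2}$ and $k=\lfloor(2\pi\epsilon)^{-1/s}\rfloor$. This contrast satisfies the Hölder condition, with $\mathrm{snr}(\infty)=2$, $\mathrm{snr}(k)=0$ and $k$ of order $n^{1/(2s)}$. Apply Theorems 4(b), 5(b) and 6 with $m=k$. ∎

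### A.7 Proofs: strong signals

In Theorem 8, we have $\mathrm{snr}(k)=0$ and $\zeta(k)\le2\Lambda n/k$ for large $n$. Both negative statements therefore follow from Theorems 4 and 6. For the positive statements, we use
$$\Big|\int_0^1g(u)e^{-2\pi iku}\,du\Big|\ge c\epsilon.\tag{13}$$

*Proof of the positive part of Theorem 8(a), and of Remark 9.* The hypotheses allow us to choose integers $b$ with
$$1\ll b\ll N^2/k^2,\qquad\epsilon^2\sqrt{nb}\to\infty.$$
Since $k\ge n$, we have $b\ll N$. Split $\{1,\dots,N\}$ into consecutive windows $I_l$ of length $b$, the last possibly shorter. For $w\in\mathbb R^N$, define
$$T(w)=\sum_l\Big|\sum_{r\in I_l}w_re^{-2\pi ikr/(N+1)}\Big|^2-\|w\|^2=w^{\mathsf T}Gw.$$
The real symmetric matrix $G$ is hollow, with $\|G\|\le b$ and $\|G\|_{\mathrm F}^2\le Nb$. Let $\hat\sigma$ maximize $T(y^\tau)$ over balanced $\tau$.

Let $r_l$ be the first index of $I_l$. Multiplying the $l$th inner sum by $e^{-2\pi ik\Delta_{r_l}}$ shows that
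$$\sum_l\Big|\sum_{r\in I_l}x_re^{-2\pi ikr/(N+1)}\Big|\ge\Big|\sum_rx_re^{-2\pi ikS_r}\Big|-2\pi k\epsilon\sum_l\sum_{r\in I_l}|\Delta_r-\Delta_{r_l}|.$$
By Lemma 10(ii), (13) and the law of large numbers, the first term on the right is at least $c\epsilon N$ with high probability. By (3), the second is $O_{\mathbb P}(k\epsilon\sqrt b)=o_{\mathbb P}(\epsilon N)$. Cauchy–Schwarz now gives $T(x)\ge c\epsilon^2Nb$ with high probability.

Fix $\tau$. Under the comparison law in Lemma 10(iii), we have $y'=qx+\xi$, where the coordinates of $\xi$ are independent, centered and bounded given $S$. Thus
$$T(y')-q^2T(x)=2q\,x^{\mathsf T}G\xi+\xi^{\mathsf T}G\xi.$$
By Hoeffding's inequality and (T5), outside probability $4e^{-n}$ the absolute value of this difference is at most
$$C\big(\epsilon b\sqrt{Nn}+\sqrt{Nbn}+bn\big)=o(\epsilon^2Nb).$$
The failure probability absorbs both the factor $n^C$ and a union bound over $2^n$ vectors. With high probability, therefore, $T(y^\tau)=(q^2+o(1))T(x)$ for all balanced $\tau$. The maximizer has $q^2\to1$, and hence $\rho^2\to1$.

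Under $\mathbb P_0$, the same argument with $x=0$ gives $\max_\tau|T(y^\tau)|=o_{\mathbb P}(\epsilon^2Nb)$. Evaluating $T$ at any balanced estimator with overlap bounded away from zero, and thresholding at a small multiple of $\epsilon^2Nb$, proves Remark 9. ∎

*Proof of the positive part of Theorem 8(b).* We treat windows of ranks as layers and use a bias-adjusted sum of squares, following the idea of Lei and Lin (2023). Sample splitting removes the dependence among ranks.

Split the nodes into three fixed parts of nearly equal size. With high probability, the labels in each part sum to $o(n)$, and we condition on such a $\sigma$. Let $J$ be one part and $I$ its complement. Let $\widehat H$ be the empirical distribution function of the $U_e$ with $e\subset J$. For $i\in I$ and $t\in J$, the values $\widehat H(U_{it})$ are computable from $R$, and they are independent given the entries inside $J$.

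*Windows.* Put $K=\lceil(k/n)^2\log^2n\rceil$, so that $\sqrt K\log n\ll\Lambda\le n$. For an interval $V$, the expected $\widehat H$-mass is $|V|+o(1)\int_Vg$, and $|\int_Vg|\le\min\{|V|,1/k\}$. By Bernstein's inequality and a union bound over a grid, the deviations from this mean are
$$O\Big(\sqrt{\frac{\log n}{KN}}\Big)=o\big(\min\{1/K,1/k\}\big)$$
with high probability, uniformly over $|V|\le2/K$. Condition on entries inside $J$ for which this holds.

For $1\le l\le K$, define $V_l=\{u:\max(1,\lceil K\widehat H(u)\rceil)=l\}$. These intervals have length at most $2/K$. On each of them, $\widehat H(u)-u$ varies by $o(1/k)$.

For $u\in V_l$, let $\phi(u)\in\mathbb C^K\cong\mathbb R^{2K}$ have $l$th coordinate $e^{-2\pi ik\widehat H(u)}$ and all other coordinates zero. Put $\alpha=\int\phi$ and $\beta=\int\phi g$. Then $|\alpha_l|\le2/K$ and $|\beta_l|\le2\epsilon/K$. By (13), $\sum_l|\beta_l|\ge c\epsilon$, so $\|\beta\|^2\ge c\epsilon^2/K$.

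*Signal.* For $t\in J$, let $Z_t$ be the hollow matrix indexed by $I$ with entries $\langle\phi(U_{it}),\phi(U_{jt})\rangle$, using the real inner product. Let $\Pi$ project orthogonally to the constant vectors, and put $Z=\sum_{t\in J}\Pi Z_t\Pi$. The mean of $\phi(U_{it})$ is $\mu_{it}=\alpha+\sigma_i\sigma_t\beta$. The projection removes all terms containing $\alpha$, apart from the deleted diagonal. Therefore
$$\big\|\mathbb EZ-|J|\,\|\beta\|^2(\Pi\sigma_I)(\Pi\sigma_I)^{\mathsf T}\big\|\le Cn/K.$$
The rank-one term has norm at least $cn\Lambda/K$.

*Noise.* Put $\xi_{it}=\phi(U_{it})-\mu_{it}$. Then $Z_t-\mathbb EZ_t=Q_t+Q_t'$, where these hollow matrices have entries
$$(Q_t)_{ij}=\langle\xi_{it},\xi_{jt}\rangle,\qquad(Q'_t)_{ij}=\langle\xi_{it},\mu_{jt}\rangle+\langle\mu_{it},\xi_{jt}\rangle.$$
We have $|\langle\xi_{it},\alpha\rangle|\le C/K$ and $|\langle\xi_{it},\beta\rangle|\le C\epsilon/K$. Projection again removes the terms containing $\alpha$, up to a diagonal matrix, so $\|\Pi Q_t'\Pi\|\le Cn\epsilon/K$.

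By independence, $\mathbb EQ_t^2$ is diagonal. Its entries are at most $Cn/K$, because two observations share a window with probability $O(1/K)$. Moreover, $\|Q_t\|\le\|Z_t\|+Cn/K$, and $\|Z_t\|$ is at most the largest number of the $U_{it}$, $i\in I$, in one window. Binomial tail bounds give
$$\big(\mathbb E\max_t\|Q_t\|^2\big)^{1/2}\le C(n/K+\log n).$$
Applying (T6) to both sums yields
$$\frac{\mathbb E\|Z-\mathbb EZ\|}{n\Lambda/K}\le C\left(\frac{\sqrt{K\log n}}\Lambda+\frac{\log n}\Lambda+\frac{K\log^2n}{n\Lambda}+\sqrt{\frac{\log n}\Lambda}\right)\to0.$$

By the Davis–Kahan theorem, the signs of the leading eigenvector of $Z$ recover $\pm\sigma_I$ with $o_{\mathbb P}(n)$ errors. Repeat with a second part in the role of $J$, and align the two estimates on the third part. This gives a consistent estimator in polynomial time. ∎
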